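\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cea}{\emph{cea}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\complement}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TT}{(\mathrm{TL}|\mathrm{TL})}
\newcommand{\Since}{\mathbin{\mathsf{Since}}}

\title{Which Classes of Probabilities Admit Conditional Events?\\
A Characterization and an Embedding Into Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine when conditional probability is the probability
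of an event. Let $\PP$ be a class of probability measures on a standard
Borel space, each having three disjoint events of positive probability. We
prove that a single binary operation on events can satisfy
$P((a|b))=P(a\cap b)/P(b)$, for all $P\in\PP$ and all $a,b$ with $P(b)>0$,
if and only if the measure can be recovered almost surely from one outcome
and every member of $\PP$ takes all values in $[0,1]$. The operation can
also satisfy modus ponens if and only if $\PP$ embeds, up to a common null
set, into the ergodic measures of one flow.

The main step assumes no logical law and only finite additivity. Given
events witnessing the nontriviality above, a fixed finite expression built
from nested conditionals distinguishes $P(a)\le r$ from $P(a)\ge s$, for
$r<s$, with arbitrarily small error.

For the converse, we turn a known balancing allocation into a past tense
connective which satisfies the formula for all events and all ergodic
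measures of a flow. This gives a functorial Boolean conditional event algebra
closed under re-conditioning.
\end{abstract}

\tableofcontents

\section{Preliminaries and statement of the problem}

\subsection{The problem of re-conditioning}

The theory of conditional event algebras (\cea's) looks for objects $(a|b)$
whose probability is given by Bayes' formula $P(a\cap b)/P(b)$. Ideally they
would be ordinary events. One could then combine them and condition on them
again, and their definition would not depend on which of the probabilities
under consideration is the right one.

Tyszkiewicz, Hoffmann and Ramer \cite{THR} embedded the main \cea's into
their calculus $\TT$ of past tense conditionals \cite{TRH}. They argued that
conditionals should live in a probability space, that their probabilities
should be open to experimental verification, and that the construction
should be functorial. Their means to these ends was time, that is,
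repetition of the experiment. Their conditionals are three-valued, however,
and the two-valued product space \cea\ \cite{G94} is embedded only with its
flat expressions. This suggests two questions. Can a temporal connective
give two-valued conditionals with unrestricted re-conditioning? And is time
merely one convenient model, or does every space with such conditionals
already contain the repetitions of its own experiment?

The known limitations begin with Lewis \cite{L76}: one operation cannot
serve a nontrivial class of probabilities closed under conditioning.
H\'ajek \cite{H89} excluded finite algebras, even for a single nontrivial
probability. The result closest to ours is due to Hall \cite{Hall} (see also
\cite{HH}). Two distinct nontrivial measures served by the same operation
are mutually singular, and modus ponens excludes countable spaces. On the
positive side, van Fraassen \cite{vF} enlarged a given probability space to
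one with unrestricted re-conditioning. Further constructions with nested
conditionals are due to Bacon \cite{B15} and Dambreville \cite{D04}; for
restricted forms of the formula see \cite{FGH,DM}. Thus there are necessary
conditions on one side and particular models on the other. To our knowledge,
no necessary and sufficient condition has been given.

We give one for every class of nontrivial measures on a standard Borel
space. Here \emph{nontrivial} means having three disjoint events of positive
probability. Such a class admits a common conditioning operation iff the
measure is almost surely a function of the outcome and each member has range
$[0,1]$ (Theorem \ref{main1}). It admits one with modus ponens iff it is
isomorphic to its own infinite repetition, and iff it embeds into the
ergodic measures of a flow (Theorem \ref{main2}). In this sense time cannot
be avoided. Hall's condition turns out to be insufficient, even for atomless
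measures (Corollary \ref{square}).

The central ingredient is a law of large numbers which follows from Bayes'
formula alone (Theorem \ref{lln}). Its difficulty is that the formula fixes
the probability of a conditional but says nothing about how it overlaps
other events, so no independent trials are at hand. We replace them by a
race between two sequences of rare events, whose result does not depend on
the overlaps. The argument is finitary, and therefore also restricts
operations which satisfy the formula only approximately (Corollary
\ref{stable}).

The first question is answered by an explicit past tense connective in
continuous time (Theorem \ref{bayes}). Its choice of a past moment is forced
by a nesting property which it shares with $\Since$ (Theorem \ref{unique}).
The transport of mass behind it is not new. It is the balancing allocation
of Last, M\"orters and Thorisson \cite{LMT}, which descends from the extra
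head schemes of Liggett \cite{Lig} and of Holroyd and Peres \cite{HP}. Our
contribution at that point is to use it as a conditional.

Throughout, events are two-valued and Bayes' formula is required for all of
them, nested conditionals included. Our necessary conditions do not apply to
three-valued \cea's, or to systems which require the formula only for simple
conditionals.

\section{The tools}

\subsection{Conditionings and conditional expressions}

The elements of a Boolean algebra are called events, and its operations are
written $\cap$, $\cup$ and ${}^\C$. A \emph{probability} is finitely
additive. A \emph{measure} is a countably additive probability on a
$\sigma$-algebra of sets.

\begin{definition}
A \emph{conditioning} on a Boolean algebra is an arbitrary binary operation
$(\cdot|\cdot)$ on it. A probability $P$ \emph{obeys} the conditioning if
\begin{equation}\label{B}
P((a|b))\,P(b)=P(a\cap b)\qquad\text{for all events }a,b.
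\end{equation}
A class $\PP$ \emph{admits} a conditioning if there is one conditioning
which all members of $\PP$ obey.
\end{definition}

No logical laws are part of the definition. A conditioning satisfies
\emph{modus ponens} if $b\cap(a|b)\subseteq a$ for all $a,b$. We call it
\emph{Boolean} if it satisfies the laws of van Fraassen's system CE
\cite{vF}, where $W$ is the greatest element:
\begin{equation}\label{CE}
\begin{aligned}
(a\cap a'|b)&=(a|b)\cap(a'|b), &\qquad b\cap(a|b)&=a\cap b,\\
(a\cup a'|b)&=(a|b)\cup(a'|b), & (b|b)&=W.
\end{aligned}
\end{equation}
A \emph{conditional expression} is a term built from variables by the
Boolean operations and $(\cdot|\cdot)$. We use the same letter for an
expression and for its value.

Nontriviality cannot be dropped from our results. On a two-point space put
$(a|W)=a$, and for $b\ne W$ let $(a|b)$ be $W$ if $b\subseteq a$ and
$\varnothing$ otherwise. Every probability obeys this conditioning.

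\subsection{Classes of measures and flows}

\begin{definition}
A class $\PP$ of measures on $(W,\Sigma)$ is \emph{observable} if for every
$a\in\Sigma$ there is a measurable $g_a:W\to[0,1]$ such that
\[
P(\{w: g_a(w)=P(a)\})=1\qquad\text{for every }P\in\PP.
\]
A measure is \emph{full} if its range is $[0,1]$.
\end{definition}

Observability is the notion known, for kernels, as complete orthogonality
\cite{MPW}. We make no measurability assumption about the class $\PP$.

We use the basic facts about standard Borel spaces \cite{K}. Each is
isomorphic to a Borel subset of $[0,1]$, and to $[0,1]$ itself if it is
uncountable. The measures on it again form a standard Borel space. A Borel
injection has a Borel image and a Borel inverse (Lusin--Souslin). A Borel
relation with countable sections can be enumerated by countably many partial
Borel functions (Lusin--Novikov).

\begin{lemma}\label{kernel}
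A class $\PP$ on a standard Borel space is observable iff there is a Borel
map $w\mapsto P_w$ into the space of measures such that $P_w=P$ holds
$P$-almost surely, for every $P\in\PP$.
\end{lemma}
\begin{proof}
Given the map, put $g_a(w)=P_w(a)$. Conversely, let $a_1,a_2,\dots$
enumerate a generating algebra. The map $Q\mapsto(Q(a_n))_n$ is a Borel
injection. Let $P_w$ be the preimage of $(g_{a_n}(w))_n$ if there is one,
and a fixed measure otherwise.
\end{proof}

A \emph{flow} is a Borel action $(T_t)_{t\in\R}$ of $\R$ on a standard Borel
space $V$. We think of $T_{-u}w$ as the state $u$ units of time ago. A
measure is \emph{ergodic} if it is invariant and gives every invariant Borel
set probability $0$ or $1$. Lebesgue measure is denoted $\lambda$.

The \emph{repetition} of a standard Borel space $W$ is
$\widehat W=W^\Z\times[0,1)$ with the flow
\[
T_t\big((\omega_n)_n,u\big)=
\big((\omega_{n+\lfloor u+t\rfloor})_n,\ u+t-\lfloor u+t\rfloor\big).
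\]
It describes an experiment performed once in every unit of time. For every
measure $P$ on $W$ the measure $\widehat P=P^\Z\otimes\lambda$ is ergodic,
being the suspension of a Bernoulli shift.

\section{Probabilities expressed by conditionals}\label{sec3}

In this section the Boolean algebra and its conditioning are arbitrary, and
$P$ is a probability which obeys the conditioning. The expressions we
construct depend on none of the three.

\subsection{Producing many events}

The first lemma is H\'ajek's \cite{H89}. We include a short proof.

\begin{lemma}\label{hajek}
For a nontrivial probability $Q$ on a finite Boolean algebra, some ratio
$Q(a\cap b)/Q(b)$ with $Q(b)>0$ is not a value of $Q$.
\end{lemma}
\begin{proof}
Discard the null atoms, and suppose that all ratios are values. Call a pair
of values $u<u'$ \emph{admissible} if $u+u'\ne1$. For example, $0$ and the
probability of an atom form such a pair. Choose an admissible pair with the
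least difference $h$, realized by events $e,e'$. Put
\[
v=Q(e\setminus e'),\qquad v'=Q(e'\setminus e)=v+h,\qquad c=1-v-v'.
\]
Then $c>0$, for otherwise $e'=e^\C$ and the pair is not admissible.

Suppose $v=0$. By minimality $e'\setminus e$ is an atom. Its complement, of
probability $c=1-h$, has at least two atoms, and so contains an event of
probability $p\in(0,c/2]$. The values $p$ and $p/c$ have sum less than $1$
and difference $hp/c<h$, a contradiction.

Suppose $v>0$. Both $c/(c+v')$ and $c/(c+v)$ are values. Since
$(c+v)(c+v')=c+vv'$, their difference is $hc/(c+vv')<h$. Hence their sum
$(c+c^2)/(c+vv')$ equals $1$, that is, $c^2=vv'$. So $v<c<v'$ and $v+c<1$.
The pair $v<c$ is admissible and has difference less than $h$, again a
contradiction.
\end{proof}

Say that events $\bar y=y_1,\dots,y_m$ are \emph{witnesses} for $P$ if $P$
is nontrivial on the Boolean subalgebra they generate.

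\begin{lemma}\label{cells}
For all $m,n$ there are expressions $c_1(\bar y),\dots,c_N(\bar y)$ whose
values are always pairwise disjoint with union $W$, and at least $n$ of
which have positive probability whenever $\bar y$ are witnesses for $P$.
\end{lemma}
\begin{proof}
Let $\Lambda_0$ be the list $\bar y$. Obtain $\Lambda_{j+1}$ by adding to
$\Lambda_j$ all $(a|b)$, where $a$ and $b$ range over the disjunctive normal
forms in the members of $\Lambda_j$. Let $\Sigma_j$ be the finite Boolean
subalgebra generated by the values of $\Lambda_j$.

If $\Sigma_{j+1}$ had as many nonnull atoms as $\Sigma_j$, then $P$ would
take the same values on both. By \eqref{B} all ratios from $\Sigma_j$ would
then be values on $\Sigma_j$, contrary to Lemma \ref{hajek}. So $\Sigma_n$
has at least $n$ nonnull atoms. Take for the $c_i$ all complete conjunctions
of members of $\Lambda_n$ and their complements.
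\end{proof}

In particular, a nontrivial $P$ has events of arbitrarily small positive
probability.

\subsection{A race of rare events}

Conditioning a rare event $z$ on $z\cup x$ multiplies its probability by
about $1/P(x)$, wherever $z$ lies. We repeat this with $x$ and with $x^\C$,
starting from the same $z$, and compare the results.

\begin{lemma}\label{race}
Let $0<r<s<1$ and $\gamma>0$. There are $\eta\in(0,1)$ and an expression
$d(x,z)$ such that, whenever $0<P(z)\le\eta$,
\[
P(x)\le r\ \Rightarrow\ P(d)\le\gamma,\qquad\quad
P(x)\ge s\ \Rightarrow\ P(d)\ge1-\gamma.
\]
\end{lemma}
\begin{proof}
Define
\[
A_0(x,z)=z,\qquad A_{k+1}(x,z)=\big(A_k(x,z)\,\big|\,A_k(x,z)\cup x\big).
\]
Write $\beta=P(x)$ and $\alpha_k=P(A_k(x,z))$, and suppose $\alpha_0>0$.
Inductively, $\alpha_{k+1}=\alpha_k/P(A_k\cup x)>0$. Since
$\beta\le P(A_k\cup x)\le\beta+\alpha_k$, we have
\[
\frac{\beta}{\alpha_k}\le\frac1{\alpha_{k+1}}\le\frac{\beta}{\alpha_k}+1.
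\]
By induction,
\begin{equation}\label{growth}
\beta^k\le\frac{\alpha_0}{\alpha_k}\le\beta^k+k\alpha_0.
\end{equation}

The function $\beta\mapsto\log(1-\beta)/\log\beta$ is positive and strictly
increasing on $(0,1)$. Choose positive integers $k,l$ with $k/l$ strictly
between its values at $r$ and at $s$. Then $r^k<(1-r)^l$ and $(1-s)^l<s^k$.
After multiplying $k$ and $l$ by a large integer, and then choosing $\eta$
small, we have
\begin{equation}\label{choice}
\frac{r^k+k\eta}{(1-r)^l}\le\gamma,\qquad
\frac{(1-s)^l+l\eta}{s^k}\le\gamma.
\end{equation}
Put $e=A_k(x,z)$, $e'=A_l(x^\C,z)$ and $d=(e'\,|\,e\cup e')$. However $e$
and $e'$ overlap, \eqref{B} gives
\[
P(d)\le\frac{P(e')}{P(e)},\qquad 1-P(d)\le\frac{P(e)}{P(e')}.
\]
Apply \eqref{growth} to $x$ and to $x^\C$. The unknown factor $\alpha_0$
cancels, and
\[
P(d)\le\frac{\beta^k+k\eta}{(1-\beta)^l}\quad\text{if }\beta<1,\qquad
1-P(d)\le\frac{(1-\beta)^l+l\eta}{\beta^k}\quad\text{if }\beta>0.
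\]
Both implications now follow from \eqref{choice}.
\end{proof}

\subsection{A law of large numbers}

Lemma \ref{race} needs an event which is rare but not null. Which of the
$c_i$ have this property depends on $P$. We therefore try all their unions
and take a weighted vote.

\begin{theorem}\label{lln}
Let $0<r<s<1$, $0<\varepsilon<1$ and $m\ge2$. There is a conditional
expression $M(x,y_1,\dots,y_m)$ with the following property. For every
Boolean algebra with a conditioning, every probability $P$ obeying it, all
witnesses $\bar y$ for $P$ and every event $x$,
\[
P(x)\le r\ \Rightarrow\ P(M)\le\varepsilon,\qquad\quad
P(x)\ge s\ \Rightarrow\ P(M)\ge1-\varepsilon.
\]
\end{theorem}
\begin{proof}
Take $\eta$ and $d$ from Lemma \ref{race} for $\gamma=\varepsilon/6$. Put
$\rho=\gamma\eta$, choose $n$ with $(1-\rho)^n\le\gamma$, and take
$c_1,\dots,c_N$ from Lemma \ref{cells}. For $I\subseteq\{1,\dots,N\}$ let
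\[
\pi(I)=\rho^{|I|}(1-\rho)^{N-|I|},\qquad
z_I=\bigcup_{i\in I}c_i,\qquad d_I=d(x,z_I).
\]
The weights $\pi(I)$ sum to $1$. Define
\[
M=\bigcup_{\mathcal J}\ \bigcap_{I\in\mathcal J}d_I,
\]
where $\mathcal J$ ranges over the families of index sets of total weight
greater than $1/2$.

At least $n$ of the $c_i$ are nonnull. Hence the sets $I$ with $P(z_I)=0$
have total weight at most $(1-\rho)^n\le\gamma$. Also
$\sum_I\pi(I)P(z_I)=\rho$, so the sets with $P(z_I)>\eta$ have total weight
at most $\rho/\eta=\gamma$. Lemma \ref{race} applies to all the other sets.

If $P(x)\le r$, it follows that $\sum_I\pi(I)P(d_I)\le3\gamma$. In the
finite algebra generated by the $d_I$, every atom contained in $M$ lies in
events $d_I$ of total weight greater than $1/2$. Therefore
$P(M)/2\le3\gamma$.

If $P(x)\ge s$, then $\sum_I\pi(I)P(d_I^\C)\le3\gamma$. Every atom contained
in $M^\C$ lies in events $d_I^\C$ of total weight at least $1/2$. Therefore
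$P(M^\C)/2\le3\gamma$.
\end{proof}

\begin{theorem}\label{obs}
A class of nontrivial measures on a countably generated $\sigma$-algebra
which admits a conditioning is observable.
\end{theorem}
\begin{proof}
Let $y_1,y_2,\dots$ generate the $\sigma$-algebra, and let $P$ belong to the
class. Approximate three disjoint nonnull events by elements of the Boolean
algebra generated by the $y_i$, and remove the overlaps. This shows that
$y_1,\dots,y_m$ are witnesses for $P$ for all large $m$.

Fix an event $a$ and rationals $0<r<s<1$. Let $M_m$ be the expression of
Theorem \ref{lln} for $r,s,m$ and $\varepsilon=2^{-m}$, and put
\[
L_{r,s}=\liminf_{m\to\infty}M_m(a,y_1,\dots,y_m).
\]
This event does not depend on $P$. By the Borel--Cantelli lemma,
$P(L_{r,s})=0$ if $P(a)\le r$, and $P(L_{r,s})=1$ if $P(a)\ge s$. So
\[
g_a(w)=\sup\{r: w\in L_{r,s}\text{ for some }s\},\qquad\sup\varnothing=0,
\]
is measurable and equals $P(a)$ almost surely.
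\end{proof}

\section{A past tense connective}\label{sec4}

\subsection{The definition}

The reverse embedding of \cite{THR} reads $(a|b)$ as $b^\C\Since(a\cap b)$:
at the last moment when $b$ held, $a$ held too. This fails when the
arguments are themselves temporal. Toss a fair coin repeatedly, let $a$ mean
``heads now'' and let $b$ mean ``heads one step ago''. Then
$b^\C\Since(a\cap b)$ is equivalent to $a\cap b$ and has probability $1/4$,
while the conditional probability is $1/2$.

The remedy is to look further back, until $b$ has occupied its usual share
of the time elapsed. Fix a flow on $V$. For a Borel set $b$ put
\[
N_b(w,u)=\int_0^u\one_b(T_{-v}w)\,dv,\qquad
\beta_b(w)=\limsup_{u\to\infty}\frac{N_b(w,u)}u.
\]
The function $\beta_b$ is constant on orbits.

\begin{definition}\label{conn}
For $w\in b$ let $\tau_b(w)=0$. For $w\notin b$ let
\[
u_0=\inf\{u>0: N_b(w,u)\ge\beta_b(w)\,u\}.
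\]
Put $\tau_b(w)=u_0$ if $u_0<\infty$ and $T_{-u_0}w\in b$, and
$\tau_b(w)=\infty$ otherwise. The \emph{temporal conditioning} is
\[
(a|b)=\{w:\ \tau_b(w)=\infty\ \text{ or }\ T_{-\tau_b(w)}w\in a\}.
\]
\end{definition}

These functions and sets are Borel, because $N_b$ is Borel in $w$ and
continuous in $u$. No measure occurs in the definition. The truth of $(a|b)$
depends only on the past and present truth values of $a$ and $b$, so this is
a past tense connective in the sense of \cite{TRH}, with continuous time and
an infinite past.

\subsection{Bayes' formula}

Fix an ergodic measure $P$ and an event $b$ with $\beta=P(b)\in(0,1)$. Put
\[
B_w=\{t: T_tw\in b\},\qquad F_w(t)=\int_0^t(\one_{B_w}(v)-\beta)\,dv.
\]
A \emph{look-back rule} is a Borel function $\tau:V\to[0,\infty]$. Along the
orbit of $w$, it sends the moment $t$ to $\sigma_w(t)=t-\tau(T_tw)$. We call
it \emph{unbiased} (for $P$ and $b$) if it is almost surely finite and
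$T_{-\tau(w)}w$ has distribution $P(\,\cdot\cap b)/\beta$.

That $\tau_b$ is unbiased can be deduced from \cite[Theorems 2.1 and
5.1]{LMT}. We give a direct proof, since its lemmas are needed again for
uniqueness. The first of them is a special case of a theorem of Last and
Thorisson \cite{LT}.

\begin{lemma}\label{transport}
An almost surely finite look-back rule is unbiased iff, for almost every $w$,
\begin{equation}\label{balance}
\lambda(\sigma_w^{-1}(I))=\lambda(B_w\cap I)/\beta
\qquad\text{for all Borel }I\subseteq\R.
\end{equation}
\end{lemma}
\begin{proof}
Write $f(w)=T_{-\tau(w)}w$. Let $h\ge0$ be a bounded Borel function and $I$
a bounded interval. Invariance and the substitution $s=t-\tau(w)$ give
\begin{align*}
\E\big[h(w)\lambda(\sigma_w^{-1}(I))\big]
&=\int_\R\E\big[h(T_{-t}w)\one_I(t-\tau(w))\big]\,dt
=\int_I\E\big[h(T_{-s}f(w))\big]\,ds,\\
\E\big[h(w)\lambda(B_w\cap I)\big]/\beta
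&=\int_I\E\big[h(T_{-s}w)\one_b(w)\big]/\beta\ ds.
\end{align*}
If the rule is unbiased, the right-hand sides agree. Then \eqref{balance}
holds almost surely for all rational intervals, and hence for all Borel sets.

Conversely, assume \eqref{balance}. For each $h$ the two integrands on the
right agree for almost every $s$. Choose one $s$ which works for the
indicators of all sets in a countable generating algebra. Then $T_{-s}$
sends the distribution of $f$ and the measure $P(\,\cdot\cap b)/\beta$ to
the same measure. As $T_{-s}$ is invertible, they are equal.
\end{proof}

We shall use the area formula. For a Lipschitz function $F$ on $\R$ and a
Borel function $g\ge0$,
\begin{equation}\label{area}
\int g(t)\,|F'(t)|\,dt=\int\sum_{t\in F^{-1}(y)}g(t)\ dy.
\end{equation}
Call $t$ an \emph{up-crossing} if $t\in B_w$ and $F_w'(t)=1-\beta$, and a
\emph{down-crossing} if $t\notin B_w$ and $F_w'(t)=-\beta$. If a level set
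$F_w^{-1}(y)$ consists of crossings, then it is closed and discrete, and the
two kinds alternate in it. We call the level $y$ \emph{regular} if, in
addition, every down-crossing has a predecessor in this set and every
up-crossing has a successor.

\begin{lemma}\label{levels}
For almost every $w$, almost every level is regular, and $F_w(t)$ is regular
for almost every $t$.
\end{lemma}
\begin{proof}
Let $G^+$ be the set of $w$ such that $F_w(s)>0$ for all $s>0$. Define $G^-$
likewise with $s<0$, and put $S_w^\pm=\{t:T_tw\in G^\pm\}$. Thus $t\in S_w^+$
means that $F_w$ exceeds $F_w(t)$ at all later moments, and $t\in S_w^-$
means the same for all earlier moments. In particular $F_w$ is injective on
each of these sets. By \eqref{area},
\[
\min(\beta,1-\beta)\ \lambda(S_w^\pm\cap[0,L])\le2\max_{[0,L]}|F_w|.
\]
By the ergodic theorem, almost surely the right-hand side is $o(L)$ and
$\lambda(S_w^\pm\cap[0,L])/L\to P(G^\pm)$. So $P(G^\pm)=0$, and by Fubini's
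theorem $S_w^\pm$ are almost surely null.

Let $Z$ consist of $S_w^+$, $S_w^-$ and the moments which are not crossings.
It is null by Lebesgue's differentiation theorem, and $F_w(Z)$ is null
because $F_w$ is Lipschitz. Take $y\notin F_w(Z)$. Just before a
down-crossing $t$ of this level we have $F_w>y$. Since $t\notin S_w^-$, at
some earlier moment $F_w\le y$. Hence $t$ has a predecessor. Successors are
obtained symmetrically, so $y$ is regular.

Finally, $F_w'\ne0$ almost everywhere, so by \eqref{area} the preimage of a
null set is null.
\end{proof}

\begin{theorem}\label{bayes}
The temporal conditioning of any flow is Boolean, and every ergodic measure
$P$ obeys it. Moreover, $\tau_b$ is unbiased whenever $P(b)>0$.
\end{theorem}
\begin{proof}
The laws \eqref{CE} hold at every point. Indeed, the selected state does not
depend on $a$, lies in $b$ when it exists, and is $w$ itself when $w\in b$.
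It remains to prove the last assertion, which implies \eqref{B}. It is clear
if $P(b)=1$, so let $0<\beta<1$.

Take $w$ as in Lemma \ref{levels} with $\beta_b(w)=\beta$, which holds
almost surely by the ergodic theorem. We drop the subscript $w$. Since
\[
N_b(T_tw,u)-\beta u=F(t)-F(t-u),
\]
for $t\notin B$ Definition \ref{conn} examines the moment
$\sup\{s<t:F(s)\le F(t)\}$. If $t$ is a down-crossing of a regular level,
this moment is its predecessor, which belongs to $B$. Thus $\sigma$ is finite
almost everywhere. On each regular level it maps the down-crossings
bijectively onto the up-crossings. By \eqref{area}, for every Borel $I$,
\[
\beta\,\lambda(\sigma^{-1}(I)\setminus B)=(1-\beta)\,\lambda(B\cap I).
\]
As $\sigma$ is the identity on $B$, this gives \eqref{balance}. By Fubini's
theorem and invariance, $\tau_b$ is almost surely finite, and Lemma
\ref{transport} applies.
\end{proof}

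Continuous time is needed for a rule of this kind. For an invertible
transformation, the proof of Lemma \ref{transport} with sums in place of
integrals shows that an unbiased rule selects each moment of $B_w$ exactly
$1/P(b)$ times. This is impossible unless $1/P(b)$ is an integer, an
obstruction found by Holroyd and Peres \cite{HP}.

\subsection{Uniqueness}

Call a look-back rule \emph{nested} if, for all $w$,
\[
\sigma_w(t)<t'<t\ \Longrightarrow\ \sigma_w(t')\ge\sigma_w(t),
\]
whenever both values are finite. In words, the moments passed over do not
themselves look further back. The rule ``the last moment when $b$ held'' has
this property.

\begin{theorem}\label{unique}
The rule $\tau_b$ is nested. If $P$ is ergodic and $0<P(b)<1$, then every
nested unbiased look-back rule equals $\tau_b$ almost surely.
\end{theorem}
\begin{proof}
Let $0<u<u_0=\tau_b(w)<\infty$. Then $N_b(w,u)<\beta_b(w)u$ and
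$N_b(w,u_0)\ge\beta_b(w)u_0$. Subtracting, we get
$N_b(T_{-u}w,u_0-u)\ge\beta_b(w)(u_0-u)$. So $\tau_b(T_{-u}w)$ is infinite
or at most $u_0-u$, which proves the first claim.

Now take any nested unbiased rule, and $w$ satisfying \eqref{balance} and
Lemma \ref{levels}. Suppose $-\infty<\sigma(t)<t$, and let
$\sigma(t)<s\le t$. By nesting, $\sigma$ maps almost every point of
$(\sigma(t),s)$ into $[\sigma(t),s)$. Hence \eqref{balance} gives
\begin{equation}\label{nest}
s-\sigma(t)\le\lambda\big(B\cap(\sigma(t),s)\big)/\beta,
\qquad\text{that is,}\qquad F(s)\ge F(\sigma(t)).
\end{equation}
No moment outside $[\sigma(t),t]$ is mapped into $(\sigma(t),t)$. For
earlier moments this holds because the rule looks back, and for later ones
by nesting. So \eqref{nest} is an equality for $s=t$. We conclude that
\[
F(\sigma(t))=F(t)=\min_{[\sigma(t),t]}F.
\]

For almost every $t$ the level $F(t)$ is regular and, by \eqref{balance},
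$\sigma(t)\in B$. If such a $t$ is in $B$, then $F<F(t)$ just before $t$,
which forces $\sigma(t)=t$. If $t\notin B$, then $\sigma(t)<t$ lies on the
same level. No crossing of this level lies between them, since it would be a
local minimum. So $\sigma(t)$ is the predecessor of $t$. In both cases the
rule agrees with $\tau_b$. Fubini's theorem and invariance finish the proof.
\end{proof}

\section{Characterization of the classes and their embedding}

In this section $W$ is a standard Borel space. The atoms of a measure on it
are points.

\subsection{Arbitrary conditionings}

Let $p_1\ge p_2\ge\dots$ be the masses of the atoms of a measure, padded
with zeros if necessary, and let $R_n=\sum_{j>n}p_j$. The \emph{greedy
procedure} starts at an index $m$ with a target $x\ge0$. For
$n=m,m+1,\dots$ it takes the $n$-th atom if $p_n$ does not exceed what is
left of the target.

\begin{lemma}\label{greedy}
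Let $c\ge0$. If $p_n\le R_n+c$ for all $n\ge m$ and $x\le R_{m-1}+c$, then
the greedy procedure leaves a remainder in $[0,c]$.
\end{lemma}
\begin{proof}
The remainder after step $n$ is at most $R_n+c$. If the atom is taken, this
follows by induction. If it is not, the remainder is less than $p_n$.
\end{proof}

\begin{lemma}\label{full}
A nontrivial measure $P$ which obeys a conditioning is full.
\end{lemma}
\begin{proof}
If the complement $b$ of the set of atoms has positive measure, then the
numbers $P((a|b))$ fill $[0,1]$. So assume that $P$ is purely atomic. It has
infinitely many atoms by Lemma \ref{cells}. Its range is a continuous image
of $\{0,1\}^\N$, hence closed, and it suffices to prove that it is dense.

Fix $m$ and put $\zeta=p_m$. An event of probability $v<\zeta$ omits the
$m$-th atom. Conditioning it on the complement of that atom shows that
$v/(1-\zeta)$ is a value of $P$. Let $n\ge m$. Starting from a positive
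value below $p_n$ and repeating this step, we reach a value in
$[(1-\zeta)p_n,\,p_n)$. An event of probability less than $p_n$ omits the
first $n$ atoms. Therefore
\[
R_n\ge(1-\zeta)p_n\ge p_n-\zeta^2.
\]
Let $b$ be the set of atoms with indices at least $m$. By Lemma
\ref{greedy}, every number in $[0,P(b)]$ is within $\zeta^2$ of the measure
of a subset of $b$. Since $P(b)\ge\zeta$, every number in $[0,1]$ is within
$\zeta$ of some $P((a|b))$. Now let $m\to\infty$.
\end{proof}

\begin{theorem}\label{main1}
A class $\PP$ of nontrivial measures on a standard Borel space admits a
conditioning iff it is observable and all its members are full.
\end{theorem}
\begin{proof}
Necessity is Theorem \ref{obs} together with Lemma \ref{full}.

For sufficiency, assume $W\subseteq[0,1]$. For a measure $Q$ and $x\in[0,1]$
we define an event $S(Q,x)$. List the atoms of $Q$ by decreasing mass,
breaking ties by position. Run the greedy procedure from index $1$ with
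target $x$, and let $x'$ be the remainder. Let $Q^c$ be the atomless part of
$Q$. The event $S(Q,x)$ consists of the atoms taken, and of those non-atoms
$w$ for which $Q^c(W\cap[0,w])<x'$. By the Lusin--Novikov theorem the list
of atoms is a Borel function of $Q$. Hence the relation $w\in S(Q,x)$ is
Borel in $(Q,x,w)$.

Suppose $Q$ is full, and put $c=Q^c(W)$. Every value of $Q$ below $p_n$ is
at most $R_n+c$, so $p_n\le R_n+c$. Lemma \ref{greedy} gives $x'\le c$, and
consequently $Q(S(Q,x))=x$.

Take $P_w$ from Lemma \ref{kernel}, and define, with $0/0=0$,
\[
(a|b)=\Big\{w:\ w\in S\Big(P_w,\ \frac{P_w(a\cap b)}{P_w(b)}\Big)\Big\}.
\]
This is a Borel set. For $P\in\PP$ it coincides $P$-almost surely with
$S(P,P(a\cap b)/P(b))$, which gives \eqref{B}.
\end{proof}

\subsection{Conditionings with modus ponens}

By Theorem \ref{main1}, the measure with masses $1/2,1/4,1/8,\dots$ admits a
conditioning. The observation that modus ponens excludes such examples goes
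back to Hall \cite{Hall}.

\begin{lemma}\label{atomless}
A nontrivial measure $P$ which obeys a conditioning with modus ponens is
atomless.
\end{lemma}
\begin{proof}
Suppose $w$ has mass $p>0$. Then $p<1$, and by Lemma \ref{cells} there is
$a$ with $0<P(a)<p(1-p)$. This event omits $w$. For $b=\{w\}^\C$ we get
\[
P(a)<P((a|b))=P(a)/(1-p)<p.
\]
So $(a|b)$ omits $w$ too, and modus ponens gives $(a|b)\subseteq a$, a
contradiction.
\end{proof}

An \emph{embedding} of $(W,\PP)$ into a standard Borel space $V$ is a Borel
injection $\varphi:W_0\to V$, where $W_0\subseteq W$ is Borel and $P(W_0)=1$
for all $P\in\PP$. Its image is Borel and carries all the image measures. So
an embedding is an isomorphism of $\PP$ with the class of image measures, up
to a set on each side which is null for the whole class.

\begin{lemma}\label{normal}
Let $X$ and $\Theta$ be nonempty standard Borel spaces, and let
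$(\mu_\theta)_{\theta\in\Theta}$ be a Borel family of atomless measures on
$X$. Let $k:X\to\Theta$ be Borel, and suppose $\mu_\theta(k=\theta)=1$ for
all $\theta$ in a set $\Theta_0$. Then
$(X,\{\mu_\theta:\theta\in\Theta_0\})$ has an embedding into
$\Theta\times[0,1]$ which sends $\mu_\theta$ to
$\delta_\theta\otimes\lambda$ for every $\theta\in\Theta_0$.
\end{lemma}
\begin{proof}
The space $X$ is uncountable, so we may assume $X=[0,1]$. The function
$G_\theta(x)=\mu_\theta([0,x])$ is jointly Borel and continuous in $x$. Put
\[
X_0=\{x: G_{k(x)}(q)<G_{k(x)}(x)\text{ for all rational }q\in[0,x)\}.
\]
For each $q$ the set $\{x>q:G_\theta(x)=G_\theta(q)\}$ is $\mu_\theta$-null.
Hence $\mu_\theta(X_0)=1$ for $\theta\in\Theta_0$. The map
$x\mapsto(k(x),G_{k(x)}(x))$ is injective on $X_0$, and $G_\theta$ is
uniformly distributed under $\mu_\theta$.
\end{proof}

\begin{theorem}\label{main2}
For a nonempty class $\PP$ of nontrivial measures on a standard Borel space
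$W$, the following are equivalent.
\begin{enumerate}
\item $\PP$ admits a conditioning with modus ponens.
\item $\PP$ admits a Boolean conditioning.
\item $\PP$ is observable and all its members are atomless.
\item One Borel map $D:W\to W\times W$ sends every $P\in\PP$ to $P\otimes P$.
\item $(W,\PP)$ has an embedding into its repetition $\widehat W$ which
sends every $P\in\PP$ to $\widehat P$.
\item $(W,\PP)$ has an embedding into the space of a flow which sends every
$P\in\PP$ to an ergodic measure.
\end{enumerate}
\end{theorem}
\begin{proof}
The implications $2\Rightarrow1$ and $5\Rightarrow6$ are immediate, and
$1\Rightarrow3$ is Theorem \ref{obs} together with Lemma \ref{atomless}.

$3\Rightarrow5$. Let $\Theta$ be the Borel set of all atomless measures on
$W$, and let $\Theta_0=\PP$. In Lemma \ref{kernel} we may assume
$P_w\in\Theta$ for all $w$, by replacing the other values with a fixed
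member of $\PP$. Apply Lemma \ref{normal} to $W$, with $\mu_Q=Q$ and
$k(w)=P_w$. Apply it again to $\widehat W$, with $\mu_Q=\widehat Q$ and
$k((\omega_n)_n,u)=P_{\omega_0}$. This gives embeddings $j$ and
$\widehat\jmath$. The intersection $Y$ of their images is Borel, and has
measure $1$ for each $\delta_P\otimes\lambda$ with $P\in\PP$. The required
embedding is $\widehat\jmath^{\,-1}\circ j$, restricted to $j^{-1}(Y)$.

$6\Rightarrow2$. Let $\varphi:W_0\to V$ be the embedding. For a nonempty
event $b$ put $b'=\varphi(b\cap W_0)$ and choose $w_b\in b$. Define a Borel
map $f_b:W\to b$ by
\[
f_b(w)=\begin{cases}
w&\text{if }w\in b,\\
\varphi^{-1}\big(T_{-\tau_{b'}(\varphi(w))}\varphi(w)\big)
&\text{if }w\in W_0\setminus b\text{ and }\tau_{b'}(\varphi(w))<\infty,\\
w_b&\text{otherwise.}
\end{cases}
\]
Put $(a|b)=f_b^{-1}(a)$ and $(a|\varnothing)=W$. The laws \eqref{CE} hold
because $f_b$ takes values in $b$ and fixes its points. If $P\in\PP$ and
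$P(b)>0$, then $\tau_{b'}$ is unbiased for the image of $P$, by Theorem
\ref{bayes}. So $f_b$ has distribution $P(\,\cdot\cap b)/P(b)$, which is
\eqref{B}.

$5\Rightarrow4$. Compose the embedding with
$((\omega_n)_n,u)\mapsto(\omega_0,\omega_1)$, and extend by a constant.

$4\Rightarrow3$. Write $D=(D_1,D_2)$. By induction the map
$(D_1,D_1D_2,\dots,D_1D_2^{n-1},D_2^n)$ sends $P$ to $P^{n+1}$. So the
variables $D_1D_2^n$ are independent with distribution $P$. By the strong
law of large numbers, the upper limit of the frequency with which they fall
into $a$ can serve as $g_a$. If $P$ had atoms, the image under $D$ of a
heaviest one, of mass $p$, would have $P\otimes P$-mass at least $p$ and at
most $p^2$. Then $p=1$, contrary to nontriviality.
\end{proof}

In particular, all systems of laws lying between modus ponens and \eqref{CE}
are compatible with exactly the same classes of nontrivial measures on
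standard Borel spaces.

\section{Consequences}

\subsection{A functorial algebra closed under re-conditioning}

\begin{corollary}\label{functor}
Let $\Omega$ be a standard Borel space, for example a finite one. Identify
an event $a\subseteq\Omega$ with the event $\{\omega_0\in a\}$ of
$\widehat\Omega$.
\begin{enumerate}
\item The temporal conditioning on the Borel sets of $\widehat\Omega$ is
Boolean. For every measure $P$ on $\Omega$, it is obeyed by the extension
$\widehat P$.
\item For every Borel map $h:\Omega\to\Omega'$, preimages under the
coordinatewise map $\widehat h:\widehat\Omega\to\widehat{\Omega'}$ preserve
countable Boolean operations and conditioning.
\end{enumerate}
\end{corollary}
\begin{proof}
The first part is Theorem \ref{bayes}. For the second, $\widehat h$ commutes
with the flows, so $\tau_{\widehat h^{-1}(b)}=\tau_b\circ\widehat h$.
\end{proof}

By the ergodic theorem, the probability of any conditional expression in
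this algebra is almost surely the long-run fraction of time for which it is
true. So the algebra meets the three requirements recalled in Section 1. We
do not claim that it agrees with the product space \cea\ on compound
expressions, or that it is computed by finite Moore machines.

\subsection{Beyond pairwise singularity}

Hall's theorem is the case of two measures. If $P(a)\ne Q(a)$ in an
observable class, then the event $\{g_a=P(a)\}$ separates $P$ from $Q$. The
next two corollaries show how much more Bayes' formula requires.

\begin{corollary}\label{square}
There is a class of pairwise singular atomless measures on $[0,1]^2$ which
admits no conditioning, although each of its countable subclasses admits a
Boolean one.
\end{corollary}
\begin{proof}
Take the uniform measures on all horizontal and all vertical unit segments.
A countable subclass has pairwise disjoint carriers and is therefore
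observable, so Theorem \ref{main2} applies to it.

Suppose the whole class were observable. The Borel set
$\{w:P_w\text{ is horizontal}\}$ would have measure $1$ on every horizontal
segment and measure $0$ on every vertical one. This contradicts Fubini's
theorem. By Theorem \ref{obs} the class admits no conditioning.
\end{proof}

\begin{corollary}\label{mixture}
Let $(P_\theta)$ be a measurable family of nontrivial measures on a
countably generated $\sigma$-algebra, all obeying one conditioning. If a
mixture $Q=\int P_\theta\,\nu(d\theta)$ obeys it too, then $P_\theta=Q$ for
$\nu$-almost every $\theta$.
\end{corollary}
\begin{proof}
Fix a countable generating algebra. Some three disjoint events in it are
nonnull for a set of $\theta$ of positive measure, so $Q$ is nontrivial.
Apply Theorem \ref{obs} to the family together with $Q$. From
$Q(g_a=Q(a))=1$ we get $P_\theta(g_a=Q(a))=1$, and hence $P_\theta(a)=Q(a)$,
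for almost every $\theta$. Now let $a$ range over the algebra.
\end{proof}

\subsection{Approximate conditionings}

Allowing a small error in Bayes' formula does not remove the obstruction,
even for finitely additive probabilities.

\begin{corollary}\label{stable}
For all $\delta,\varepsilon\in(0,1)$ there is $\eta>0$ with the following
property. Let $P$ and $Q$ be probabilities on a Boolean algebra with a
conditioning. Suppose each has three disjoint events of probability at least
$\delta$, and for each the two sides of \eqref{B} always differ by at most
$\eta$. Then $\sup_a|P(a)-Q(a)|$ is at most $\varepsilon$ or at least
$1-\varepsilon$.
\end{corollary}
\begin{proof}
Suppose there are counterexamples $P_j,Q_j$ with $\eta=1/j$. In each of them
choose $x$ with $Q_j(x)-P_j(x)>\varepsilon$, and let $y_1,\dots,y_6$ be the
two triples of disjoint events. Pull the probabilities back to the free
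Boolean algebra with one additional binary operation on the generators
$x,y_1,\dots,y_6$. This algebra is countable, so along a subsequence they
converge pointwise to probabilities $P$ and $Q$.

Both limits satisfy \eqref{B} exactly, and $\bar y$ are witnesses for both.
Moreover $Q(x)-P(x)\ge\varepsilon$, and $|P(a)-Q(a)|\le1-\varepsilon$ for
all $a$. Choose $P(x)<r<s<Q(x)$. Theorem \ref{lln}, with error
$\varepsilon/3$, gives $Q(M)-P(M)\ge1-2\varepsilon/3$, a contradiction.
\end{proof}

\section{Summary}

We have characterized the classes of nontrivial measures on a standard Borel
space for which conditioning can be an operation on all events.
\begin{itemize}
\item Without logical laws, they are the observable classes of full measures.
The reason is that nested conditionals can express statements about
probabilities.
\item With modus ponens, they are the observable classes of atomless
measures. Equivalently, they are isomorphic to their own repetitions, or to
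classes of ergodic measures of a flow.
\item In the second case the conditioning can always be taken Boolean and,
up to null sets, induced by one past tense connective of continuous time.
\item Applied to repetitions of an arbitrary experiment, this connective
gives a functorial \cea\ closed under re-conditioning.
\end{itemize}

\end{document}
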